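\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Drift, Chattering and the Max-Cut Relaxation in Sampled Signum Consensus of Multi-dimensional Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signum consensus protocols are studied under synchronous sampling and a common delay of a whole number of samples, on any fixed connected undirected graph. It is shown that the chattering of the Euclidean direction-preserving protocol solves the Goemans--Williamson max-cut relaxation of the graph. Without delay, and in dimension $k$ at least the number of agents, the control directions approach a primal solution and the local errors give the dual solution. This holds in time average from every initial state, to any accuracy, when a small enough Gaussian actuator noise is present. In every dimension $k\ge2$ the fraction $1-1/(2k-2)$ of the optimum is reached in the same sense. For $k\ge2$ and any delay, the mean speed of a two-point average of the states is at most seven times the noise level. With a smooth boundary layer and no noise, this average converges to exact static consensus for every sampling period and delay. In high dimension, almost every trajectory then tends to a sinusoid whose amplitudes approach the dual solution as the layer shrinks. The noise-free component-wise protocol, started at rest, becomes periodic near the centre of the initial bounding box.
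\end{abstract}

\section{Introduction}

Signum feedback is a standard way to reach agreement in finite time with bounded inputs. In the protocol of Cort\'es \cite{Cortes}, each agent moves at unit speed towards the weighted mean of its neighbours. Wei, Besselink, Wu, Sandberg and Johansson \cite{Wei} extended it to vector states, with either a direction-preserving or a component-wise signum. They also stressed a defect found in \cite{WECS}: after agreement, Filippov solutions can drift without bound. For more than two agents, their condition for static finite-time consensus is that exactly one agent uses a Lipschitz law.

A Filippov solution models fast switching without saying which switching occurs. A digital controller samples its input and reacts late, and its agents keep oscillating. We ask whether such a network drifts, and what the remaining oscillation, or \emph{chattering}, looks like.

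Earlier work falls into two groups. In control, the oscillations have been analysed for sampled single-input systems \cite{GY} and for scalar relays with delay \cite{FFS}. For networks, the usual conclusion is convergence to a neighbourhood of consensus, e.g., \cite{BMB,DF}. Implicit discretization \cite{AB} removes chattering, but here it would require solving a network-wide inclusion at each step.

The second group concerns oscillations of period two. Apart from ties, the scalar protocol with unit weights and no delay is a parallel chip-firing game, for which period two was conjectured in \cite{JLW} and proved in \cite{WL}. Gradient descent on a quadratic with one global normalization aligns with the top eigenvector \cite{ALP}. Sign and spectral normalizations are examined, mainly by experiment, in \cite{ICCG}. The closest idea to ours is that of Cohen et al.\ \cite{Cohen}. In a heuristic time-averaged model of the RMSProp optimizer, they found that the stationary preconditioner solves the dual of a max-cut relaxation. We know of no theorem of this kind for the iterates of a signum protocol.

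This paper makes four contributions. First, for the Euclidean direction-preserving signum in dimension $k\ge2$ with Gaussian actuator noise, we bound the drift by an absolute multiple of the noise level, for every graph and delay (Theorem~\ref{th:drift}). No distinguished agent is needed. Second, and mainly, we identify the chattering when there is no delay, the noise is small and $k$ is at least the number of agents (Theorem~\ref{th:main}). With sampling period $h$, the time-averaged local error of agent $i$ approaches $h\lambda_i^*/2$, where $\lambda^*$ solves the dual of the Goemans--Williamson relaxation, and the control directions approach primal optimality. An inverse-polynomial noise level suffices, and an approximate version holds for all $k\ge2$. Third, with a smooth boundary layer and no noise, we prove exact static consensus of a two-point average for all sampling periods and delays. In high dimension we also determine the limit cycle for almost all initial data (Theorem~\ref{th:layer}). Finally, the component-wise protocol is shown to stay within $O(h)$ of the consensus value predicted in \cite{Cortes} (Theorem~\ref{th:comp}).

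Section~\ref{s:pre} collects facts about the relaxation and two analytic tools. The sampled model is set up in Section~\ref{s:prob}. Section~\ref{s:main} contains the theorems, their proofs and examples, and Section~\ref{s:con} states what remains open.

\textbf{Notation.} A network state is a matrix $x\in\R^{n\times k}$ with rows $x_i^\top$. We write $\ip{x}{y}=\tr(x^\top y)$ and $\|x\|_L^2=\ip{x}{Lx}$. Norms without a subscript are Euclidean. The all-ones vector is $\one$, and $A\succeq B$ means that $A-B$ is positive semidefinite. The convex conjugate of $\Phi$ is $\Phi^*$.

\section{Preliminaries}\label{s:pre}

Throughout, the graph is connected and undirected, with $n\ge2$ nodes and weights $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$. Its degrees are $d_i=\sum_ja_{ij}$ and its Laplacian is $L=\diag(d_i)-[a_{ij}]$. Put $\Delta=\sum_id_i$ and $\kappa=d_{\max}/d_{\min}$.

The max-cut relaxation \cite{GW} and its dual are
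\begin{equation}\label{e:sdp}
S=\max\{\tr(LX): X\succeq0,\ X_{ii}=1\}=\min\Big\{\sum_i\lambda_i:\diag(\lambda)\succeq L\Big\}.
\end{equation}
Both optima are attained, at $X^*$ and $\lambda^*$ say, and $(\diag(\lambda^*)-L)X^*=0$. We have $\Delta\le S\le2\Delta$, and $\|u\|_L^2\le S$ whenever all $\|u_i\|\le1$. Every cut has weight at most $S/4$. If the $u_i$ are unit vectors, a uniformly random hyperplane through the origin splits them into a cut of expected weight at least $0.878\,\|u\|_L^2/4$ \cite{GW}.

The first lemma shows in particular that $\lambda^*$ is unique.

\begin{lem}\label{l:dual}
If $\diag(\lambda)\succeq L$ and $\Lambda=\sum_i\lambda_i$, then $\|\lambda-\lambda^*\|_1\le\sqrt{\Lambda(\Lambda-S)}$.
\end{lem}

\begin{proof}
Let $\Sigma$ be diagonal with entries $\pm1$ such that $\Sigma_{ii}(\lambda_i-\lambda_i^*)=|\lambda_i-\lambda_i^*|$. For $s>0$ put $X=(I-s\Sigma)X^*(I-s\Sigma)$. Then
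\[
\tr\big((\diag(\lambda^*)-L)X\big)=s^2\tr\big((\diag(\lambda^*)-L)\Sigma X^*\Sigma\big)\le s^2S.
\]
Hence $0\le\tr((\diag(\lambda)-L)X)\le\Lambda-S+s^2\Lambda-2s\|\lambda-\lambda^*\|_1$. Now optimize over $s$.
\end{proof}

The next lemma uses the random test directions of \cite{MMMO}. The constant is slightly better than theirs because $L$ is a Laplacian. Given $u$ with unit rows, call $\eta\in\R^{n\times k}$ \emph{tangent at $u$} if $\eta_i\perp u_i$ for all $i$, and put $P_i=I-u_iu_i^\top$.

\begin{lem}\label{l:test}
Let $k\ge2$ and suppose that $\|\eta\|_L^2\le\sum_i\lambda_i\|\eta_i\|^2$ for all $\eta$ tangent at $u$. Then $\sum_i\lambda_i\ge\big(1-\frac1{2k-2}\big)S$. If $\rank u<k$, then $\diag(\lambda)\succeq L$.
\end{lem}

\begin{proof}
Write $X^*_{ij}=v_i^\top v_j$ and take $\eta_i=P_iGv_i$, where $G$ is a standard Gaussian matrix. With $c_{ij}=u_i^\top u_j$ we have $\E\,\eta_i^\top\eta_j=X^*_{ij}(k-2+c_{ij}^2)$. Therefore
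\[
(k-1)\sum_i\lambda_i\ge(k-2)S+\sum_{i,j}a_{ij}(1-X^*_{ij}c_{ij}^2)\ge(k-2)S+S/2,
\]
because $1-X^*_{ij}c_{ij}^2\ge(1-X^*_{ij})/2$. For the second claim, let the $\eta_i$ be arbitrary multiples of a nonzero vector orthogonal to all $u_i$.
\end{proof}

The following estimate will keep the noisy system away from the discontinuity.

\begin{lem}\label{l:gauss}
Let $k\ge2$, let $Z\in\R^k$ be Gaussian with covariance $s^2I$, $s>0$, and let $\|b\|\le1$. Then $\E(\|Z\|+b^\top Z)\ge\frac{ks^2}8\,\E\|Z\|^{-1}$.
\end{lem}

\begin{proof}
We may assume that $s=1$ and $\E Z=(a,0,\dots,0)$ with $a\ge0$. The left side is at least
\[
\E(\|Z\|-Z_1)\ge\tfrac{k-1}2\,\E(Z_2^2/\|Z\|).
\]
We have $\|Z\|^{-1}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-t\|Z\|^2}dt$ and
$\E e^{-t\|Z\|^2}=(1+2t)^{-k/2}e^{-a^2t/(1+2t)}$.
Inserting $Z_2^2$ in this expectation multiplies it by $(1+2t)^{-1}$. So $\E(Z_2^2/\|Z\|)/\E\|Z\|^{-1}$ is the mean of $(1+2t)^{-1}$ under the finite measure $t^{-1/2}(1+2t)^{-k/2}dt$, reweighted by $e^{-a^2t/(1+2t)}$. Both functions decrease in $t$. By Chebyshev's association inequality the ratio is smallest at $a=0$, where it equals $(k-1)/k$. Finally, $(k-1)^2/(2k)\ge k/8$.
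\end{proof}

We also use the \L ojasiewicz inequality; see, e.g., \cite{AMA}. Let $V$ be real analytic near a compact set and let $V_\infty\in\R$. Then there are $\vartheta\in(0,1)$ and $C$ such that
\begin{equation}\label{e:loj}
|V-V_\infty|^\vartheta\le C\|\nabla V\|
\end{equation}
at all points of the set where $|V-V_\infty|$ is small enough.

\section{Problem formulation}\label{s:prob}

Each agent is an integrator in $\R^k$ and measures its \emph{local error} $z_i=\sum_ja_{ij}(x_j-x_i)$. The protocols of \cite{Wei} are $\dot x_i=f(z_i)$ with
\[
\sign(z_i)=z_i/\|z_i\|\qquad\text{or}\qquad \sign_c(z_i)=(\sign z_{i,1},\dots,\sign z_{i,k})^\top
\]
as $f$, where $\sign(0)=0$. Of the $\ell_p$ normalizations allowed there, we treat $p=2$.

Let all agents sample with period $h>0$, hold their inputs between samples, and act after a delay of $r\ge0$ samples. At the sampling instants,
\begin{equation}\label{e:sys}
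x^{t+1}=x^t+h\,(u^{t-r}+\sigma\nu^{t-r}),\qquad u_i^t=f(z_i^t),\qquad z^t=-Lx^t,
\end{equation}
with given initial data $x^{-r},\dots,x^0$. The entries of the matrices $\nu^t$ are independent $N(0,1/k)$ variables. Thus $\sigma\in[0,1]$ is the root-mean-square actuator noise of each agent. Put
\[
q=2r+1,\qquad g=\frac1{2\sin(\pi/(2q))},\qquad y^t=\frac{x^{t-r}+x^{t+r+1}}2,\qquad e^t=u^t+u^{t-q}.
\]
We call $y^t$ the \emph{two-point average}. Each agent can form its own row from two samples taken $q$ steps apart.

\textbf{Aim.} Decide whether \eqref{e:sys} drifts when all agents use the same law, and determine the directions $u_i^t$ and the errors $\|z_i^t\|$ in steady state.

\section{Main results}\label{s:main}

In all proofs we divide $x$ by $h$ and so take $h=1$. The results share one identity. For $r=0$ it is an analogue of the two-step energy of threshold networks \cite{GO}.

Let $J(w_1,\dots,w_q)=(w_2,\dots,w_q,-w_1)$ be the signed cyclic shift, and let $K=\frac12\sum_{|j|\le r}J^j$. These $q\times q$ matrices also act on lists $w$ of $q$ matrices, whose $a$-th entry we denote by $[w]_a$. The matrix $K$ is symmetric and commutes with the orthogonal matrix $J$. Its entries are $K_{ab}=\frac12$ for $|a-b|\le r$ and $K_{ab}=-\frac12$ otherwise. Its eigenvectors are the sinusoids whose frequency $\omega$ is an odd multiple of $\pi/q$, with eigenvalues $\sin(q\omega/2)/(2\sin(\omega/2))$. The largest eigenvalue is $g$, and it occurs only for $\omega=\pm\pi/q$ modulo $2\pi$.

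\begin{lem}\label{l:id}
Let $x^{s+r+1}=x^{s+r}+v^s$ for $t-q\le s\le t$, with arbitrary inputs $v^s$. Put $w^t=(v^{t-2r},\dots,v^t)$ and
\[
Q_t=\|y^t\|_L^2-\tfrac12\ip{w^t}{(K\otimes L)w^t}.
\]
Then
\[
x^t=y^t-[Kw^t]_q,\qquad y^t-y^{t-1}=\tfrac12(v^t+v^{t-q}),\qquad Q_{t-1}-Q_t=\ip{z^t}{v^t+v^{t-q}}.
\]
\end{lem}

\begin{proof}
The first identity follows from $2[Kw^t]_q=(x^{t+r+1}-x^t)-(x^t-x^{t-r})$, and the second is immediate. Let $b=v^t+v^{t-q}$. Then $y^{t-1}=y^t-b/2$ and $Jw^{t-1}=w^t-(0,\dots,0,b)$. The quadratic form of $K\otimes L$ is invariant under $J$. When $Q_{t-1}$ is expanded, the two terms $\frac14\|b\|_L^2$ cancel. This leaves $Q_{t-1}-Q_t=-\ip{b}{L(y^t-[Kw^t]_q)}=\ip b{z^t}$.
\end{proof}

\subsection{Direction-preserving signum}

On the unit-weight triangle, the scalar continuous-time protocol has Filippov solutions that stay in consensus and move at any speed up to $1/3$ \cite{WECS,Wei}. We first show that the sampled protocol in dimension $k\ge2$ moves no faster than a multiple of its noise.

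In this subsection $f=\sign$ and $\sigma>0$. Time averages are written as expectations at a time $\tau$ that is uniform on $\{r+1,\dots,r+T\}$ and independent of the noise. The horizon is any integer
\begin{equation}\label{e:T}
T\ge\frac1{\sigma^2}\Big(3q^2+\frac{2\|x^0\|_L^2}{h^2\Delta}\Big).
\end{equation}

\begin{thm}\label{th:drift}
Let $k\ge2$. For every delay and all initial data,
\[
\E\sum_i\frac{d_i}\Delta\,\frac{\|y_i^\tau-y_i^{\tau-1}\|}h\le7\sigma .
\]
\end{thm}

\begin{proof}
Apply Lemma~\ref{l:id} with $v^s=u^s+\sigma\nu^s$. For $t\ge r+1$,
\[
x^t=x^{t-r-1}+\sum_{s=t-q}^{t-r-1}u^s+\sigma\sum_{s=t-q}^{t-r-1}\nu^s.
\]
The state $x^{t-r-1}$ and the inputs in the first sum depend only on the $\nu^s$ with $s<t-q$. Hence $\E\ip{z^t}{\nu^{t-q}}=-\sigma\Delta$, while $\E\ip{z^t}{\nu^t}=0$. With $D_t=\ip{z^t}{e^t}$ we obtain
\begin{equation}\label{e:bal}
\E D_t=\E(Q_{t-1}-Q_t)+\sigma^2\Delta .
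\end{equation}
Moreover,
\begin{equation}\label{e:D}
D_t=\sum_i\big(\|z_i^t\|+(u_i^{t-q})^\top z_i^t\big)\ge\tfrac12\sum_i\|z_i^t\|\,\|e_i^t\|^2 .
\end{equation}
Given the $\nu^s$ with $s<t-q$, the vector $z_i^t$ is Gaussian with covariance $(r+1)\sigma^2(L^2)_{ii}I/k$, and $(L^2)_{ii}\ge d_i^2$. Lemma~\ref{l:gauss} therefore gives $\E D_t\ge\frac{\sigma^2}8\E\sum_id_i^2/\|z_i^t\|$.

Since $\E\|v^s\|_L^2\le3\Delta$, the second term of $Q_t$ has mean absolute value at most $\frac34q^2\Delta$. Also $\E\|y^r\|_L^2\le2\|x^0\|_L^2+\frac32q^2\Delta$. Thus $\E(Q_r-Q_t)\le2\|x^0\|_L^2+3q^2\Delta$. Sum \eqref{e:bal} over $r<t\le r+2T$ and use \eqref{e:T}. For $0\le j\le T$ this yields
\begin{equation}\label{e:three}
\E D_{\tau+j}\le3\sigma^2\Delta,\qquad
\E\sum_i\frac{d_i^2}{\|z_i^{\tau+j}\|}\le24\Delta,\qquad
\E\sum_id_i\|e_i^{\tau+j}\|\le12\sigma\Delta .
\end{equation}
The third bound follows from the first two by \eqref{e:D} and Cauchy--Schwarz. Finally, $2(y^t-y^{t-1})=e^t+\sigma(\nu^t+\nu^{t-q})$, and $12+\sqrt2\le14$.
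\end{proof}

For $r=0$, the network therefore spends most of its time close to a two-step oscillation. The errors $\alpha_i$ and $\beta_i$ of agent $i$ at the two steps are in general different. So the two linearizations differ, and a Hessian test that assumes them equal, such as the one recalled in \cite{RC}, does not apply. The next lemma detects instability from the sums $\alpha_i+\beta_i$ alone.

\begin{lem}\label{l:unst}
Let $u$ have unit rows and let $\alpha_i,\beta_i>0$. On $\R^{n\times k}$ define $(\Gamma_\alpha\xi)_i=P_i\xi_i/\alpha_i$ and $(\Gamma_\beta\xi)_i=P_i\xi_i/\beta_i$, and put $A=I-\Gamma_\alpha L$ and $B=I-\Gamma_\beta L$. Suppose that
\[
\|\eta\|_L^2\ge\theta\sum_i(\alpha_i+\beta_i)\|\eta_i\|^2
\]
for some $\theta>1$ and some $\eta\ne0$ tangent at $u$. Then $BA$ has a real eigenvalue that is at least $(2\theta-1)^2$.
\end{lem}

\begin{proof}
Let $H_\alpha=L^{1/2}\Gamma_\alpha L^{1/2}$ and $H_\beta=L^{1/2}\Gamma_\beta L^{1/2}$. Consider the symmetric matrix of order $2nk$
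\[
N_s=\begin{pmatrix}H_\alpha-I&-sI\\-sI&H_\beta-I\end{pmatrix}.
\]
Its quadratic form at $(p,p')$ is
\[
\ip p{H_\alpha p}+\ip{p'}{H_\beta p'}-\tfrac{s+1}2\|p+p'\|^2+\tfrac{s-1}2\|p-p'\|^2 .
\]
Since $P_i\eta_i=\eta_i$, Cauchy--Schwarz gives
\[
\ip{L^{1/2}\eta}{p+p'}^2\le\Big(\sum_i(\alpha_i+\beta_i)\|\eta_i\|^2\Big)\big(\ip p{H_\alpha p}+\ip{p'}{H_\beta p'}\big).
\]
If $p+p'$ is a multiple of $L^{1/2}\eta$, the last factor is therefore at least $\theta\|p+p'\|^2$. So for $s=2\theta-1$ the form is nonnegative on a subspace of dimension $nk+1$, and the $(nk+1)$-th largest eigenvalue of $N_s$ is nonnegative. This eigenvalue is negative for large $s$. Hence $N_s$ is singular for some $s\ge2\theta-1$.

A nonzero vector in its kernel has $p\ne0$ and $(I-H_\beta)(I-H_\alpha)p=s^2p$. With $Y=(\Gamma_\alpha+\Gamma_\beta-\Gamma_\beta L\Gamma_\alpha)L^{1/2}$ we have $(I-H_\beta)(I-H_\alpha)=I-L^{1/2}Y$ and $BA=I-YL^{1/2}$. These two matrices have the same eigenvalues.
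\end{proof}

The main result follows by comparing this instability with the bounds \eqref{e:three}. Put $\rho=1$ if $k\ge n$, and $\rho=1-\frac1{2k-2}$ otherwise.

\begin{thm}\label{th:main}
There is a polynomial $\mathcal P$, independent of the graph, with the following property. Let $r=0$, $k\ge2$, $\varepsilon\in(0,1)$ and $0<\sigma\le1/\mathcal P(n,k,\kappa,1/\varepsilon)$. Put
\[
\lambda_i=\frac{\|z_i^\tau\|+\|z_i^{\tau+1}\|}h .
\]
Then, for every $h>0$, every initial state and every $T$ satisfying \eqref{e:T}:
\begin{enumerate}
\item[(i)] $(\rho-\varepsilon)S\le\E\|u^\tau\|_L^2\le\E\sum_i\lambda_i\le(1+\varepsilon)S$;
\item[(ii)] if $k\ge n$, then $\E\|\lambda-\lambda^*\|_1\le\varepsilon S$.
\end{enumerate}
\end{thm}

The matrix $u^\tau(u^\tau)^\top$ is almost surely feasible in \eqref{e:sdp}, with value $\|u^\tau\|_L^2$. For $k\ge n$, the protocol thus solves both the primal and the dual problem to expected relative accuracy $\varepsilon$.

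\begin{proof}
Scaling $L$ does not change the dynamics, so let $d_{\max}=1$. Put $\gamma=\varepsilon^2/25$. Let $\mathcal B$ be the event that some $\eta$ tangent at $u^\tau$ satisfies $\|\eta\|_L^2>(1+\gamma)\sum_i\lambda_i\|\eta_i\|^2$. The first three steps show that $\Prob(\mathcal B)\le3\gamma$. They use a window length $N\le T/2$, chosen in step (3). The letter $C$ denotes quantities that are polynomial in $n,k,\kappa,1/\varepsilon$ and do not depend on $N$, $\sigma$, $T$ or $x^0$.

\textit{(1) The trajectory stays near a pair of states.} By \eqref{e:three} and Markov's inequality, there is an event $\mathcal G$ of probability at least $1-\gamma$ on which
\[
\sum_i\big(\|z_i^\tau\|^{-1}+\|z_i^{\tau+1}\|^{-1}\big)\le C,\qquad
\sum_{j=0}^{2N}\big(\|e^{\tau+j}\|+\sigma\|\nu^{\tau+j}\|\big)\le CN\sigma .
\]
For steps (1)--(3), relabel time so that $\tau=0$. Let $\xi^s=x^s-x^0$ for even $s$ and $\xi^s=x^s-x^1$ for odd $s$. Since $x^{s+2}-x^s=e^{s+1}+\sigma(\nu^s+\nu^{s+1})$, on $\mathcal G$ we have $\|\xi^s\|\le CN\sigma$ for $0\le s\le2N$.

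\textit{(2) Linearization.} The exact recursions are
\begin{align*}
\xi^{2j+1}&=\xi^{2j}+(u^{2j}-u^0)+\sigma(\nu^{2j}-\nu^0),\\
\xi^{2j+2}&=\xi^{2j+1}+(u^{2j+1}-u^1)+e^1+\sigma(\nu^{2j+1}+\nu^0).
\end{align*}
For $a\ne0$ and any $\zeta$, the vector $\sign(a+\zeta)$ differs from its first-order Taylor polynomial at $a$ by at most an absolute constant times $\|\zeta\|^2/\|a\|^2$. This is Taylor's theorem for $\|\zeta\|\le\|a\|/2$, and follows from the triangle inequality otherwise. The derivative at $a$ is the projection onto $a^\perp$ divided by $\|a\|$. The projections onto $(u_i^0)^\perp$ and $(u_i^1)^\perp$ differ by at most $2\|e_i^1\|$.

Take $A,B$ from Lemma~\ref{l:unst} with $u=u^0$, $\alpha_i=\|z_i^0\|$ and $\beta_i=\|z_i^1\|$. On $\mathcal G$ their norms are at most $C$. We conclude that
\begin{equation}\label{e:lin}
\xi^{2j+2}=BA\,\xi^{2j}+b+\sigma(B\nu^{2j}+\nu^{2j+1})+R_j,\qquad 0\le j<N,
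\end{equation}
where $b=e^1+\sigma(I-B)\nu^0$, and $\|R_j\|\le CN^2\sigma^2$ on $\mathcal G$.

\textit{(3) Unstable oscillations are rare.} Condition on $\tau$ and on the trajectory up to $x^1$. This determines $A$, $B$, $b$, $\nu^0$ and whether $\mathcal B$ occurs, and leaves the law of $\nu^1,\nu^2,\dots$ unchanged. On $\mathcal B$, Lemma~\ref{l:unst} gives a real unit left eigenvector $\ell$ of $BA$ with eigenvalue $\mu\ge1+\gamma$. The variable
\[
Z=\sum_{j=0}^{N-1}\mu^{-j}\ip{\ell}{b+\sigma(B\nu^{2j}+\nu^{2j+1})}
\]
is conditionally Gaussian. Its variance is at least $\sigma^2/k$, the contribution of $\nu^1$. Since $\xi^0=0$, equation \eqref{e:lin} gives
\[
Z=\mu^{1-N}\ip\ell{\xi^{2N}}-\sum_{j=0}^{N-1}\mu^{-j}\ip\ell{R_j}.
\]
So $\mathcal G$ forces $|Z|\le C\sigma\big(N(1+\gamma)^{-N}+N^3\sigma\big)$. The bound on the Gaussian density now yields
\[
\Prob(\mathcal B\cap\mathcal G)\le CN(1+\gamma)^{-N}+CN^3\sigma .
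\]
As $(1+\gamma)^N\ge\binom N2\gamma^2$, a polynomial $N$ makes the first term at most $\gamma$. Choose $\mathcal P$ so that $CN^3\sigma\le\gamma$, $3\sigma^2\le\gamma$ and $2N\le\sigma^{-2}$. The last condition ensures $N\le T/2$. Then $\Prob(\mathcal B)\le3\gamma$.

\textit{(4) Optimality.} From $z^{t+1}=z^t-Lu^t-\sigma L\nu^t$ we get
\[
D_{\tau+1}=\sum_i\lambda_i-\|u^\tau\|_L^2-\sigma\ip{u^\tau}{L\nu^\tau}.
\]
The last term has mean zero. By \eqref{e:D}, \eqref{e:three} and $\Delta\le S$,
\[
0\le\E\sum_i\lambda_i-\E\|u^\tau\|_L^2\le\gamma S .
\]
Since $\|u^\tau\|_L^2\le S$, this proves the last two inequalities in (i). Put $\lambda'=(1+\gamma)\lambda$ and $\Lambda=\sum_i\lambda_i'$. Outside $\mathcal B$, Lemma~\ref{l:test} applies to $\lambda'$. Since $\sum_i\|z_i^\tau\|u_i^\tau=0$, we have $\rank u^\tau\le n-1$. Hence $\Lambda\ge\rho S$ outside $\mathcal B$, and
\[
\E\|u^\tau\|_L^2\ge\frac{1-3\gamma}{1+\gamma}\rho S-\gamma S\ge(\rho-5\gamma)S .
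\]
This completes (i).

Now let $k\ge n$, so that $\diag(\lambda')\succeq L$ outside $\mathcal B$. We have $\E\Lambda\le(1+3\gamma)S$. Therefore
\[
\E[\Lambda-S;\mathcal B^c]+\E[\Lambda;\mathcal B]\le6\gamma S,
\]
and both terms are nonnegative. Use Lemma~\ref{l:dual} and Cauchy--Schwarz outside $\mathcal B$, and $\|\lambda'-\lambda^*\|_1\le\Lambda+S$ on $\mathcal B$. This gives
\[
\E\|\lambda'-\lambda^*\|_1\le\big(\sqrt{6\gamma(1+3\gamma)}+9\gamma\big)S .
\]
Also $\E\|\lambda'-\lambda\|_1\le\gamma(1+\gamma)S$. The sum of the two bounds is at most $\varepsilon S$.
\end{proof}

The network even performs the rounding step of \cite{GW}.

\begin{cor}
In Theorem~\ref{th:main}, let $x^0=0$ and $k\ge n$. The agents whose input $u_i^\tau$ has a positive first coordinate define a cut whose expected weight is at least $0.878(1-\varepsilon)$ times the maximum.
\end{cor}

\begin{proof}
The law of $u^\tau$ is invariant under rotations of $\R^k$. So a coordinate hyperplane gives the same expected cut as a uniformly random hyperplane.
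\end{proof}

\begin{rem}
The polynomial $\mathcal P$ has not been optimized, and we do not claim that the protocol competes with dedicated solvers such as \cite{WCK}. Note, however, that it has no step size to tune and uses no information about the graph beyond the local errors.
\end{rem}

\begin{exmp}
On a bipartite graph $\lambda_i^*=2d_i$, so for $k\ge n$ the mean error of agent $i$ approaches $hd_i$ as $\sigma\to0$. On the unit-weight triangle, $\|u\|_L^2=9-\|u_1+u_2+u_3\|^2$ and $\lambda^*=(3,3,3)$. For $k\ge3$ and small noise, the three inputs are therefore mostly near angles of $120^\circ$, and each mean error is near $3h/2$. Without noise, collinear initial states remain collinear and $\|u^t\|_L^2\le8$. So Theorem~\ref{th:main} is false for $\sigma=0$ as a statement about every initial state.
\end{exmp}

\subsection{Direction-preserving signum with a boundary layer}

Division by zero is commonly avoided by using
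\[
f_\delta(z_i)=\frac{z_i}{\sqrt{\|z_i\|^2+\delta^2}},\qquad\delta>0 .
\]
For this law no noise is needed and every delay can be treated. The width $\delta$ may be arbitrarily small compared with $h$. The Lyapunov function below adds the disagreement of $y^t$ to a dual action in the sense of Clarke and Ekeland \cite{CE}. Antiperiodic solutions of odd delay equations go back to \cite{KY} and were constructed variationally in \cite{GuoYu}. Here they attract all trajectories.

\begin{lem}\label{l:V}
In Lemma~\ref{l:id}, let $v^t=u^t$, where $u^t=\nabla\Phi_t(z^t)$ for $t>t_0$. Assume that the functions $\Phi_t=\Phi_{t+q}$ are smooth and even with positive definite Hessians, and that the earlier inputs have $\Phi_t^*(u^t)<\infty$. Then
\[
V_t=Q_t+\sum_{s=t-2r}^t\Phi_s^*(u^s)
\]
is nonincreasing for $t\ge t_0$. Suppose also that the Hessians lie between two positive multiples of $I$ on a ball about $0$, possibly of infinite radius, that contains all $z^t$. Then for some $C$ and all large $t$,
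\begin{equation}\label{e:grad}
\|z^t+z^{t-q}\|^2+\|e^t\|^2\le C(V_{t-1}-V_t),\qquad
\|\nabla V_t\|^2\le C(V_{t-q}-V_{t+q}),
\end{equation}
where the gradient is taken with respect to $(y^t,w^t)$.
\end{lem}

\begin{proof}
By Lemma~\ref{l:id}, evenness and the Fenchel--Young inequality,
\[
V_{t-1}-V_t=\Phi_t(z^t)+\Phi_t^*(-u^{t-q})+\ip{z^t}{u^{t-q}}\ge0 .
\]
For $t>t_0+q$, this is the Bregman distance of $\Phi_t$ between $z^t$ and $-z^{t-q}$, and $e^t=\nabla\Phi_t(z^t)-\nabla\Phi_t(-z^{t-q})$. The Hessian bounds give the first inequality in \eqref{e:grad}.

The derivative of $V_t$ with respect to $y^t$ is $2Ly^t=-(z^{t+r+1}+z^{t-r})$. Its derivative with respect to the entry $u^s$ of $w^t$ is $z^s-L[Kw^t]_{q+s-t}$. For $t=s$ this equals $-Ly^s$, by Lemma~\ref{l:id}. Since $w^t=Jw^{t-1}+(0,\dots,0,e^t)$ and $KJ=JK$, it changes by $\pm\frac12Le^t$ at each later step while $u^s$ remains in $w^t$. Thus $\|\nabla V_t\|$ is bounded by a multiple of the sum of $\|z^s+z^{s-q}\|+\|e^s\|$ over $t-q<s\le t+q$. The second inequality follows from the first.
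\end{proof}

\begin{thm}\label{th:layer}
Consider \eqref{e:sys} with $f=f_\delta$ and $\sigma=0$, for any $h,\delta>0$, $r\ge0$ and $k\ge1$.
\begin{enumerate}
\item[(i)] For all initial data there are $\bar x\in\R^k$ and a sequence $p^t$ with $p^{t+q}=-p^t$ and $\|p_i^t\|\le qh/2$ such that $x_i^t-\bar x-p_i^t\to0$ for all $i$. In particular, $y_i^t\to\bar x$.
\item[(ii)] Let $k\ge(r+1)(n-1)$ and $\varepsilon:=\delta/(ghd_{\min})<1$. For Lebesgue almost all $(x^{-r},\dots,x^0)$, the sequence $p^t$ is a sinusoid of frequency $\pi/q$, each $\|p_i^t\|$ is a constant in $[gh\sqrt{1-\varepsilon^2},\,gh]$, and
\[
\lim_{t\to\infty}\|u^t\|_L^2\ge(1-\varepsilon^2)S,\qquad
\lim_{t\to\infty}\sum_i\Big|\frac{\|z_i^t\|}{gh}-\lambda_i^*\Big|\le\frac{\varepsilon}{1-\varepsilon}\,S .
\]
\end{enumerate}
\end{thm}

\begin{proof}
The reduction to $h=1$ replaces $\delta$ by $\delta/h$, which we again call $\delta$.

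\textit{(i).} Apply Lemma~\ref{l:V} to $\Phi(z)=\sum_i\sqrt{\|z_i\|^2+\delta^2}$. Its conjugate is $\Phi^*(u)=-\delta\sum_i\sqrt{1-\|u_i\|^2}$ for $\|u_i\|\le1$. The inputs are bounded and $V_t$ does not increase. Hence $\|y^t\|_L$ and $z^t$ are bounded, $V_t$ has a finite limit $V_\infty$, and \eqref{e:grad} holds. Modulo translations of $y^t$, the points $(y^t,w^t)$ stay in a compact set near which $V$ is analytic.

Put $b_j=V_{2qj}-V_\infty$. By \eqref{e:loj} and \eqref{e:grad}, $b_{j+1}^{2\vartheta}\le C(b_j-b_{j+1})$ for large $j$. If $b_{j+1}\ge b_j/2>0$, then
\[
\sqrt{b_j-b_{j+1}}\le C'\,\frac{b_j-b_{j+1}}{b_j^{\vartheta}}\le C''\big(b_j^{1-\vartheta}-b_{j+1}^{1-\vartheta}\big).
\]
Otherwise $\sqrt{b_j-b_{j+1}}\le4(\sqrt{b_j}-\sqrt{b_{j+1}})$. Both bounds telescope. By \eqref{e:grad}, $\|e^t\|$ and $\|z^t+z^{t-q}\|$ are summable. So $y^t$ converges, $Ly^t\to0$, and $(-1)^ju^{s+jq}$ converges to some $\hat u^s$ for each $s$, with $\hat u^{s+q}=-\hat u^s$. The identity $x^t=y^t-[Kw^t]_q$ proves (i), with $p^t=-\frac12\sum_{|j|\le r}\hat u^{t+j}$.

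\textit{(ii).} Let $M_t=\diag(\sqrt{\|z_i^t\|^2+\delta^2})$. By (i), $M_t-\hat M_t\to0$ for a $q$-periodic sequence $\hat M_t=\diag(m_i^t)$, and $\|\hat u_i^t\|^2=1-\delta^2/(m_i^t)^2$. Put $\mathcal M=\diag(\hat M_1,\dots,\hat M_q)$ and $\hat w=(\hat u^1,\dots,\hat u^q)$. Since $\nabla V_t\to0$,
\begin{equation}\label{e:crit}
\mathcal M\hat w=(K\otimes L)\hat w .
\end{equation}

Every column of $z^t$ solves the linear recursion
\begin{equation}\label{e:rec}
\zeta^{t+1}=\zeta^t-LM_{t-r}^{-1}\zeta^{t-r},\qquad\zeta^t\in\one^\perp .
\end{equation}
Its state space has dimension $(r+1)(n-1)\le k$. So for almost all initial data, the columns span this space at time $0$. For $r\ge1$ each step is invertible, because $LM_t^{-1}$ is injective on $\one^\perp$. For $r=0$, the function $\det(I-LM_t^{-1})$ is analytic in $x^0$ and tends to $1$ when all $\|z_i^0\|$ tend to infinity. So for almost all $x^0$ it is nonzero for all $t$. In both cases the columns span the state space at all times. Consequently every solution of \eqref{e:rec}, started at any time, is bounded.

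We claim that
\begin{equation}\label{e:psd}
\mathcal M\succeq K\otimes L .
\end{equation}
Suppose not. Apply Lemma~\ref{l:V} to a scalar network with $\Phi_t(\zeta)=\frac12\zeta^\top\hat M_t^{-1}\zeta$ and $t_0=0$. Take $y^0=0$ and choose $w^0$ with $V_0=\frac12\ip{w^0}{(\mathcal M-K\otimes L)w^0}<0$. These data fix the states at times $-r,\dots,r+1$, and the feedback determines the later ones. Now $V_t$ is one of finitely many quadratic forms, so $|V_t|\le C\|\nabla V_t\|^2$. As $V_t$ is negative and nonincreasing, \eqref{e:grad} gives $|V_{t+q}|\ge(1+c)|V_{t-q}|$ for some $c>0$ and all large $t$. So \eqref{e:rec}, with $\hat M_t$ in place of $M_t$, has an exponentially growing solution. Its period map $F$ thus has an eigenvalue outside the unit circle.

Split the state space into the spectral subspace of $F$ for such eigenvalues and the complementary one. In suitable norms, $F$ expands the first by at least $\mu$ and the second by at most $\mu'$, with $1<\mu'<\mu$. Consider the cone where the first component is at least as large as the second. Every matrix close to $F$ preserves this cone and expands the first component by a fixed factor greater than one. The $q$-step maps of \eqref{e:rec} converge to $F$, so \eqref{e:rec} has an unbounded solution. This contradiction proves \eqref{e:psd}.

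Since $K$ commutes with $J$, inequality \eqref{e:psd} also holds with the blocks of $\mathcal M$ shifted cyclically. Test it on $\hat w$ and use \eqref{e:crit}. With $t$ running over one period,
\[
0\le\sum_{i,t}(m_i^{t+1}-m_i^t)\|\hat u_i^t\|^2
=-\delta^2\sum_{i,t}\frac{m_i^{t+1}-m_i^t}{(m_i^t)^2}
\le\delta^2\sum_{i,t}\Big(\frac1{m_i^{t+1}}-\frac1{m_i^t}\Big)=0 .
\]
By strict convexity of $1/m$, the matrix $\hat M_t=\hat M=\diag(m_i)$ is constant. Then $\hat M\succeq gL$, and $\hat M-g'L$ is positive definite for every eigenvalue $g'<g$ of $K$. By \eqref{e:crit}, $K\hat w=g\hat w$. Hence $\hat u^t$ is a sinusoid of frequency $\pi/q$, with $p^t=-g\hat u^t$ and $\hat M\hat u^t=gL\hat u^t$.

The vector $\lambda_i=m_i/g$ is dual feasible, so $\lambda_i\ge d_i$ and $\|\hat u_i^t\|^2\ge1-\varepsilon^2$. With $\Lambda=\sum_i\lambda_i$,
\[
(1-\varepsilon^2)S\le(1-\varepsilon^2)\Lambda\le\sum_i\lambda_i\|\hat u_i^t\|^2=\|\hat u^t\|_L^2\le S .
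\]
Lemma~\ref{l:dual} gives $\|\lambda-\lambda^*\|_1\le\varepsilon S/(1-\varepsilon^2)$. Finally, $\|z_i^t\|/g$ tends to the constant $\lambda_i\|\hat u_i^t\|$, which is within $\varepsilon^2\lambda_i$ of $\lambda_i$. The two errors add up to at most $\varepsilon S/(1-\varepsilon)$.
\end{proof}

\begin{rem}
The ultimate position error $(r+\frac12)h$ in (i) does not depend on the graph. In (ii) with $r\ge1$, a sinusoid of constant norm is a uniform rotation. Each agent then circles the common point $\bar x$ on a regular polygon with $4r+2$ vertices.
\end{rem}

\subsection{Component-wise signum}

For $\sign_c$ the coordinates decouple. As noted in the introduction, periodicity is known for $r=0$ and unit weights without ties \cite{WL}. The next result allows delays, ties and general weights, and locates the orbit.

\begin{thm}\label{th:comp}
Consider \eqref{e:sys} with $f=\sign_c$, $\sigma=0$ and $x^{-r}=\dots=x^0$. Let $\bar x$ be the centre of the smallest axis-parallel box containing the $x_i^0$, and let $R$ be half its longest side. There is a constant $C$, depending only on $L$ and $r$, such that for all $t\ge R/h+C$,
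\[
u^{t+q}=-u^t,\qquad x^{t+2q}=x^t,\qquad\max_i\|x_i^t-\bar x\|_\infty\le Ch .
\]
\end{thm}

\begin{proof}
We may take $k=1$. Let $v$ be a node with the smallest initial state. Define $\psi$ by $\psi_v=0$ and $(L\psi)_i=(2r+2)d_i$ for $i\ne v$. The maximum principle gives $\psi\ge0$. We show by induction that
\[
x_i^t\le\bar x+R-t+\psi_i\qquad(0\le t\le R).
\]
For $i=v$ this follows from $x_v^t\le\bar x-R+t$. For $i\ne v$, the bound is preserved if its slack at time $t$ is at least $2$. Otherwise $z_i^t<2d_i-(L\psi)_i=-2rd_i$. Then $z_i^{t-r}<0$, so agent $i$ moves down and the bound is again preserved. The lower bound is symmetric. Hence all agents are within $C$ of $\bar x$ at time $\lfloor R\rfloor$.

By Lemma~\ref{l:id}, $Q_{t-1}-Q_t=\sum_i(|z_i^t|+z_i^tu_i^{t-q})\ge0$ for $t>r$. So $\|x^t\|_L\le C$ for all $t\ge\lfloor R\rfloor$. Since $x^t\in x^0+\mathbb Z^n$, the state $(x^{t-r},\dots,x^t)$ then takes at most $C$ values modulo translations. Within $C$ steps, $z^t$ becomes periodic and $Q_t$ becomes constant.

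From then on, $u_i^t\ne0$ implies $u_i^{t-q}=-u_i^t$. In particular $|u_i^{t-q}|\ge|u_i^t|$, and periodicity forces equality. Thus $e^t=0$, so $y^t$ is constant and $x^{t+2q}=x^t$. The agents move at most $C$ during the transient and one period.
\end{proof}

\begin{exmp}
Unlike the direction-preserving protocol, this one does not select an optimal pattern. Let $r=0$ and $k=1$, and let $s\in\{\pm1\}^n$ be any cut in which each node has a neighbour on the other side. All states near $-hs/2$ lie on orbits of period two with inputs $\pm s$. Their mean total error is $\frac h2s^\top Ls$, which is $2h$ times the weight of the cut.
\end{exmp}

\begin{exmp}
Symmetry of the weights is needed. On the directed triangle, consider $x_i^{t+1}=x_i^t+\sign(x_{i+1}^t-x_i^t)$. It maps
\[
(0,1,\tfrac12)\mapsto(1,0,-\tfrac12)\mapsto(0,-1,\tfrac12)\mapsto(-1,0,-\tfrac12).
\]
So $x^3=x^0-\one$, and the sampled network drifts at speed $1/3$.
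\end{exmp}

\section{Conclusion}\label{s:con}

On undirected graphs, the drift allowed by Filippov solutions is absent, or no larger than a multiple of the noise, in the three synchronous implementations studied here. For the Euclidean direction-preserving protocol in high dimension, the remaining chattering is determined by the max-cut relaxation, and the mean local error of agent $i$ approaches $h\lambda_i^*/(2\sin(\pi/(4r+2)))$. This formula was proved for the exact signum with vanishing noise and $r=0$, and for a vanishing boundary layer with any $r$ and almost all initial data. We have not proved it for the exact signum with a delay, or for the exact signum without noise from almost all initial states. The other $\ell_p$ normalizations and the precise chattering in low dimension also remain open.

\end{document}
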